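\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quadratic Decomposable Submodular Function Minimization\\ at a Dimension-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, He and Milenkovic introduced quadratic decomposable submodular function minimization and solved it by random coordinate descent. For $N$ variables, $R$ components and degree regularization of strength $\beta\le1$, their bound is $O(RN^2\beta^{-1}\log\frac1\epsilon)$ projections, multiplied by the ratio of the largest to the smallest degree. We show that, for arbitrary components, $O(\beta^{-1/2}\log\frac1\epsilon)$ proximal steps of ordinary decomposable minimization suffice. We implement each step in almost-linear time for components of bounded size and for concave-of-modular components of any size. On inputs of size $P$, the total time is then $P^{1+o(1)}\beta^{-1/2}$ up to logarithmic factors. For cut-type components of bounded size we also obtain relative error $\gamma$ in time $P^{1+o(1)}\gamma^{-1/2}$, with only logarithmic dependence on $\beta$. A better power of the condition number in our main bound would beat the conjugate gradient bound for general sparse linear systems.
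\end{abstract}

\section{Introduction}
A set function $F$ on $[N]=\{1,\dots,N\}$ is submodular if the gain $F(S\cup\{i\})-F(S)$ from a new element $i$ can only shrink as $S$ grows. Its Lov\'asz extension is convex, and such extensions serve as regularizers for learning on graphs and hypergraphs. With $R$ extensions $f_1,\dots,f_R$ and a data vector $a$, the resulting programs are
\[
\min_x\ \|x-a\|^2+\sum_{r\in[R]}[f_r(x)]^p,\qquad p\in\{1,2\}.
\]

The case $p=1$ is the proximal form of \emph{decomposable submodular function minimization} (DSFM)~\cite{SK,JBS}. Ene, Nguyen and V\'egh~\cite{EN,ENV} solved it with about $RN$ projections. Axiotis et al.~\cite{AKMSV} reduced it to about $k^2$ maximum flows when each component involves at most $k$ variables. With the flow algorithms of~\cite{CKLPPS,Brand}, this takes almost-linear time for bounded $k$. For large cardinality-based components, Veldt et al.~\cite{VBK} obtained sparse graph reductions at the price of approximating the objective.

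The case $p=2$, \emph{quadratic DSFM} (QDSFM), is due to Li, He and Milenkovic~\cite{LHM,LHMj}. Their main theorem~\cite[Theorem~4.4]{LHM} bounds the number of projections made by random coordinate descent by $O(R\mu\log\frac1\epsilon)$, for a parameter $\mu$ that is never below $N^2$. Fujii et al.~\cite{FSY} gave polynomial-time algorithms for the related submodular Laplacian systems. For symmetric components, Ameranis et al.~\cite{ACDOT} gave a dimension-free iteration bound, which grows as $\gamma^{-2}$ for relative error $\gamma$. Recently, Yoshida~\cite{Yos} reached high accuracy in almost-linear time for the standard cut function of undirected hyperedges. That proof uses a flow formulation specific to this function. To our knowledge, no high-accuracy almost-linear bound was known for general components, even when they have bounded size and the problem is well conditioned.

This paper gives such a bound. First, we reduce QDSFM with arbitrary components to $O(\sqrt\kappa\log\frac1\epsilon)$ proximal DSFM steps, where the condition number $\kappa\le\mu$ is $O(1+1/\beta)$ under degree regularization. Second, we implement these steps in almost-linear time, also for concave-of-modular components of unbounded size. The tool is a sparse network that approximates the \emph{residual} of such a component. It also yields an exact almost-linear algorithm for cardinality-based DSFM. Third, we prove a Lipschitz inequality between Lov\'asz extensions and directed graphs, which removes $\kappa$ when a relative error is allowed. Finally, we show that QDSFM with small components encodes general sparse linear systems, so the factor $\sqrt\kappa$ will be hard to improve at high accuracy. The results are theoretical, and we make no claim about practical speed.

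\section{Notation and Problem Formulation}
Write $y(S)=\sum_{i\in S}y_i$, and let $(\cdot)_+$ be the coordinatewise positive part. For a positive diagonal matrix $W$, put $\|x\|_W^2=\sum_iW_{ii}x_i^2$. A submodular function $F$ on a set $V$ with $F(\emptyset)=0$ has base polytope and Lov\'asz extension
\[
B(F)=\{y:\ y(S)\le F(S)\ \ \forall S\subseteq V,\ \ y(V)=F(V)\},\qquad \widehat F(x)=\max_{y\in B(F)}\ip yx.
\]
If $x_1\ge x_2\ge\cdots$, the maximum is attained at the \emph{greedy vertex} $y_j=F([j])-F([j-1])$; see~\cite{Fuj}.

We are given nonnegative submodular components $F_1,\dots,F_R$ on $[N]$ with $F_r(\emptyset)=0$. Let $S_r$ be the set of variables on which $F_r$ depends, $B_r=B(F_r)$, $f_r=\widehat F_r$ and $f=(f_1,\dots,f_R)$. The problem is
\begin{equation}\label{qdsfm}
\text{QDSFM:}\qquad \min_{x\in\R^N}\ \Phi(x):=\|x-a\|_W^2+\sum_{r\in[R]}[f_r(x)]_+^2 .
\end{equation}
The positive part is redundant when $F_r([N])=0$. In general it keeps the problem convex, and~\eqref{qdsfm} is the problem that the dual in~\cite{LHM} represents. Let $x^*$ be the minimizer. An \emph{$\epsilon$-minimizer} of a function is a point whose value is within $\epsilon$ of the minimum. An $\epsilon$-minimizer $x$ of $\Phi$ satisfies $\|x-x^*\|_W^2\le\epsilon$. All accuracy parameters lie in $(0,1)$.

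\paragraph{The condition number.} We let $\kappa\ge1$ be any known number such that
\begin{equation}\label{kappa}
\|f(x)-f(x')\|^2\le\kappa\,\|x-x'\|_W^2\qquad\text{for all }x,x'.
\end{equation}
For comparison, the parameters of~\cite{LHM} are $\rho^2=\sum_r\max_{y\in B_r}\|y\|_1^2$, the degrees $D_{ii}=\sum_{r:\,i\in S_r}\max_SF_r(S)^2$, and
\[
\mu=\max\Big\{\operatorname{tr}W\cdot\operatorname{tr}W^{-1},\ \tfrac94\rho^2\operatorname{tr}W^{-1}+1\Big\}\ \ge\ N^2 .
\]

\begin{lemma}\label{lem:kappa}
One may always take $\kappa=\max\{1,\rho^2/\min_iW_{ii}\}\le\mu$. If $W=\beta D$, one may take $\kappa=\max\{1,2/\beta\}$.
\end{lemma}

\paragraph{The input.} For running times, each $F_r$ is presented as a sum of \emph{pieces} of three kinds.
\begin{itemize}
\item A \emph{general} piece is any submodular function of at most $k$ variables that vanishes at $\emptyset$, given by a value oracle.
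\item A \emph{concave} piece is $g(w(S))$, where $w\ge0$ and $g$ is concave with $g(0)=0$, given by a value oracle. Its support is that of $w$.
\item A \emph{hyperedge} piece is $c\min\{1,|S\cap H|,|T\setminus S|\}$, with $c>0$ and nonempty $H,T$. Its extension is $c\max_{i\in H,j\in T}(x_i-x_j)_+$. The undirected case is $H=T$.
\end{itemize}
The last two kinds may have any size, and $k=1$ if there are no general pieces. Let $P$ be $N$ plus the total support size of the pieces. Every instance has such a presentation, with $k=\max_r|S_r|$ and $P=N+\sum_r|S_r|$.

Let $U\ge2$ bound $|a_i|$, $W_{ii}$, $1/W_{ii}$, the absolute values of the pieces, the weights $w_i$, and the Lipschitz constants of the functions $g$. A function such as $\sqrt t$ is made Lipschitz by linearizing it within distance $\min_{w_i>0}w_i$ of the ends of $[0,w([N])]$, which does not change the piece. Real arithmetic operations, rounding and oracle calls have unit cost. A quantity is \emph{moderate} if it is at most $(PU/\epsilon)^{O(1)}$, and $\tO$ hides powers of $\log(PU/\epsilon)$. By Lemma~\ref{lem:kappa} we may assume that $\kappa\le\mu$, so that $\kappa$ is moderate.

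\section{Applications}
Both applications in~\cite{LHM} lead to $W=\beta D$.

\textbf{\emph{Semi-supervised learning}} with a normalized Laplacian minimizes $\beta\|x-a\|^2+\sum_rf_r(D^{-1/2}x)^2$. Taking $D^{-1/2}x$ as the variable gives~\eqref{qdsfm} with $W=\beta D$.

\textbf{\emph{PageRank}} with damping factor $\alpha$ corresponds to $\beta=(1-\alpha)/\alpha$. For fixed $\alpha<1$ we have $\kappa=O(1)$, and every entry of Table~\ref{tab} is almost linear.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Components & Time, up to logarithmic factors\\ \hline
Undirected hyperedges & $P^{1+o(1)}$ (known~\cite{Yos})\\
Directed hyperedges & $P^{1+o(1)}$\\
Arbitrary submodular functions of bounded size & $P^{1+o(1)}\beta^{-1/2}$\\
Sums of concave pieces of any size & $P^{1+o(1)}\beta^{-1/2}$\\ \hline
\end{tabular}
\caption{High-accuracy bounds from Theorem~\ref{thm:main} for $W=\beta D$ and $\beta\le1$. The last row includes the functions $\min\{|S\cap S_r|,|S_r\setminus S|\}^\theta$ tested in~\cite{LHM}.}\label{tab}
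\end{table}

\section{Algorithms for Solving the QDSFM Problem}
The starting point of~\cite{LHM} is the identity $(t)_+^2=\max_{\phi\ge0}(2\phi t-\phi^2)$. Their dual keeps both a multiplier $\phi_r$ and a scaled base for every component. It is not strongly convex in the bases, and this is where $N^2$ enters. We instead iterate on the multipliers alone and leave the bases to a DSFM solver. One scalar per hyperedge is also what Yoshida~\cite{Yos} retains in order to recover a primal point.

For later use we allow a more general data term
\begin{equation}\label{omega}
\omega(x)=\|x-a\|_W^2+\sum_{e=(u,v)\in E}b_e(x_u-x_v)_+^2,\qquad b_e>0,
\end{equation}
where $E$ is a multiset of arcs. Define
\[
L(x,\phi)=\omega(x)+2\ip{\phi}{f(x)}-\|\phi\|^2,\qquad
\Phi_\omega(x)=\max_{\phi\ge0}L(x,\phi),\qquad h(\phi)=\min_xL(x,\phi).
\]
Thus $\Phi_\omega(x)=\omega(x)+\|f(x)_+\|^2$, and $h(\phi)\le\min\Phi_\omega$ for $\phi\ge0$. We assume that $\kappa\ge1$ satisfies
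\begin{equation}\label{bregman}
\|f(x)-f(x')\|^2\le\kappa\,\big[\omega(x)-\omega(x')-\ip{\nabla\omega(x')}{x-x'}\big]\qquad\text{for all }x,x'.
\end{equation}
When $E=\emptyset$, we have $\Phi_\omega=\Phi$ and~\eqref{bregman} is~\eqref{kappa}. Although $f$ is not smooth, $h$ is, and an approximate proximal step gives a two-sided estimate of it.

\begin{lemma}\label{lem:smooth}
Let $\psi\ge0$, and let $z$ be a $\delta$-minimizer of $L(\cdot,\psi)$. For every $\phi\ge0$,
\[
L(z,\phi)-2\kappa\|\phi-\psi\|^2-2\delta\ \le\ h(\phi)\ \le\ L(z,\phi).
\]
\end{lemma}

\textbf{Multiplier Algorithm.} Algorithm~1 maximizes $h$ by an accelerated scheme in the style of Nesterov and Tseng~\cite{Nes,Tse}, with errors treated as in~\cite{DGN}. It queries only nonnegative multipliers, so every subproblem is convex.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: Multiplier Solver for $\min\Phi_\omega$}\\ \hline
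0: Set $\theta\leftarrow1/(2\sqrt\kappa)$, $x^{(0)}\leftarrow0$, $u^{(0)}\leftarrow0$, $\phi^{(0)}\leftarrow0$\\
1: For $t=0,1,\dots$:\\
2: \quad $\psi^{(t)}\leftarrow(1-\theta)\phi^{(t)}+\theta u^{(t)}_+$\\
3: \quad $z^{(t)}\leftarrow$ a $\delta$-minimizer of $\omega(x)+2\sum_r\psi^{(t)}_rf_r(x)$\\
4: \quad $x^{(t+1)}\leftarrow(1-\theta)x^{(t)}+\theta z^{(t)}$, \quad $u^{(t+1)}\leftarrow(1-\theta)u^{(t)}+\theta f(z^{(t)})$\\
5: \quad $\phi^{(t+1)}\leftarrow(1-\theta)\phi^{(t)}+\theta u^{(t+1)}_+$\\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:outer}
For arbitrary components and every $t\ge0$,
\[
\Phi_\omega(x^{(t)})-h(\phi^{(t)})\le\Big(1-\frac1{2\sqrt\kappa}\Big)^t\|a\|_W^2+4\delta\sqrt\kappa .
\]
Moreover, $\|\psi^{(t)}\|^2\le2\|a\|_W^2+4\delta\sqrt\kappa$.
\end{theorem}

Section~\ref{sec:inner} gives two implementations of Step~3. They lead to our main result.

\begin{theorem}\label{thm:main}
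An $\epsilon$-minimizer of~\eqref{qdsfm} can be computed
\begin{enumerate}
\item[(a)] deterministically, in time $\tO\big(k^{O(1)}P^{1+o(1)}\sqrt\kappa\big)$;
\item[(b)] with probability at least $1-\epsilon$, using $\tO(RN\sqrt\kappa)$ Euclidean projections onto the polytopes $B_r$ and $\tO(\sqrt\kappa)$ evaluations of $f$.
\end{enumerate}
In (a), components that consist of a single hyperedge piece may be omitted from $f$ in the definition~\eqref{kappa} of $\kappa$.
\end{theorem}

Substituting Lemma~\ref{lem:kappa} gives the bounds for learning and PageRank.

\begin{corollary}
If $W=\beta D$ with $\beta\le1$, an $\epsilon$-minimizer can be found in time $\tO(k^{O(1)}P^{1+o(1)}\beta^{-1/2})$, or with $\tO(RN\beta^{-1/2})$ projections.
\end{corollary}

The corresponding bound in~\cite[Corollary~4.5]{LHM} is $O(RN^2\beta^{-1}\max_{i,j}\frac{D_{ii}}{D_{jj}}\log\frac1\epsilon)$. For components of bounded size, $P=O(R)$. Part (a) then removes the factor $N^2$ and the degree ratio, and halves the exponent of $1/\beta$. Li et al.\ remark that their method can be accelerated. A bound of $R\sqrt\mu$ obtained in that way would still be at least $R\max\{N,\sqrt\kappa\}$.

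Part (b) covers large unstructured components, and $N\sqrt\kappa\le\mu$ on every instance. It uses the polytope projections customary in DSFM, whereas~\cite{LHM} projects onto cones. We do not claim that (b) is always below $R\sqrt\mu$. Cutting-plane methods such as~\cite{DJLPY} can also use fewer oracle calls, with much more computation between calls.

\section{Computing the Proximal Steps}\label{sec:inner}
We follow the refinement strategy of Axiotis et al.~\cite{AKMSV}: keep a base $y$ of each piece $G$, approximate the nonnegative residual function $G-y$ by a network, and improve all bases at once by a flow computation.

A \emph{network} on $V$ is a capacitated digraph on $V\cup X$, where $X$ is a set of auxiliary nodes. Its cut function $K(S)$, for $S\subseteq V$, is the minimum over $Y\subseteq X$ of the capacity leaving $S\cup Y$. If $G$ has support $V$ and $y\in B(G)$, we call the network an \emph{$(\alpha,\eta)$-model of $G$ at $y$} when
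\[
K(S)\le G(S)-y(S)\le\alpha K(S)+\eta\qquad\text{for all }S\subseteq V.
\]

\begin{lemma}\label{lem:model}
Let $G$ be a piece with support size $n$, and let $y\in B(G)$.
\begin{enumerate}
\item[(i)] A general piece has a $(k^2,0)$-model with at most $n^2$ arcs, computable in time $k^{O(1)}$.
\item[(ii)] A concave or hyperedge piece has a $(4,\eta)$-model with $O(n\log\frac{nU}\eta)$ arcs, computable in time $O(n\log^2\frac{nU}{\eta})$.
\end{enumerate}
All capacities are at most $(nU/\eta)^{O(1)}$.
\end{lemma}

Part (i) is due to Devanur et al.~\cite{DDSSS} and is the model used in~\cite{AKMSV}. Part (ii) is the new ingredient. It uses a chain of auxiliary nodes as in Ishikawa~\cite{Ish} and piecewise-linear interpolation as in~\cite{VBK}. Since we approximate $G-y$ rather than $G$, a constant factor is enough for linear convergence to the true optimum.

\begin{theorem}\label{thm:flow}
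Let $\omega$ be as in~\eqref{omega} with $1/U\le b_e\le U$, let $\{G_p\}$ be pieces, and put $m=P+|E|$. A $\delta$-minimizer of $\omega+\sum_p\widehat G_p$ can be computed deterministically in time $k^{O(1)}m^{1+o(1)}\log^{O(1)}(U/\delta)$.
\end{theorem}

This has a consequence for DSFM itself, where the standard exact gadget for a cardinality-based piece of size $n$ has order $n^2$ arcs.

\begin{corollary}\label{cor:dsfm}
An integer-valued sum of concave pieces can be minimized exactly in time $P^{1+o(1)}\log^{O(1)}U$.
\end{corollary}

The second implementation uses only projections. It combines the method of~\cite{EN,ENV} with threshold bisection, in the manner of~\cite{Hoc,CD}, so that the spread of $W$ costs only logarithmic factors.

\begin{theorem}\label{thm:proj}
Let $\psi\ge0$ and $\delta,\sigma\in(0,1)$, with $\|\psi\|$, $1/\delta$ and $1/\sigma$ moderate. With probability at least $1-\sigma$, a $\delta$-minimizer of $\|x-a\|_W^2+2\ip\psi{f(x)}$ can be computed using $\tO(RN)$ Euclidean projections onto the polytopes $B_r$.
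\end{theorem}

\section{Extension to Ill-Conditioned Problems}
When $W$ is very small, the data term supplies too little curvature. We can borrow curvature from a directed graph that is comparable to the components. A comparison of values, as in~\cite{DDSSS}, does not suffice for~\eqref{bregman}, which concerns differences. The next lemma provides the stronger comparison.

\begin{lemma}\label{lem:lip}
Let $F\ge0$ be submodular on $V$ with $F(\emptyset)=F(V)=0$. For $u\ne v$, put $c_{uv}=\min\{F(S):u\in S,\ v\notin S\}$ and $\chi_{uv}(x)=c_{uv}(x_u-x_v)_+$. Then, for all $x,x'$,
\[
\|\chi(x)\|_\infty\le\widehat F(x)\qquad\text{and}\qquad|\widehat F(x)-\widehat F(x')|\le\|\chi(x)-\chi(x')\|_1 .
\]
\end{lemma}

\begin{theorem}\label{thm:rel}
Suppose that every $F_r$ is a single general piece with $F_r([N])=0$. For $\gamma\in[\epsilon,1]$, one can compute deterministically, in time $\tO(k^{O(1)}P^{1+o(1)}\gamma^{-1/2})$, a point $x$ with
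\[
\Phi(x)\le\Phi(x^*)+\gamma\|f(x^*)\|^2+\epsilon .
\]
\end{theorem}

Clearly $\|f(x^*)\|^2\le\Phi(x^*)$. Optimality along the ray through $x^*$ also gives $\Phi(0)-\Phi(x^*)=\|x^*\|_W^2+\|f(x^*)\|^2$. So, up to the additive $\epsilon$, the parameter $\gamma$ is a relative error both in the usual sense and in the sense of~\cite{ACDOT}. The bounds there, including the preconditioned one~\cite[Theorem~7.2]{ACDOT}, grow as $\gamma^{-2}$ and require symmetric components.

\section{A Barrier to Faster Algorithms}
One may ask whether Yoshida's theorem, which has no factor $\sqrt\kappa$, extends to all components of bounded size. The following reduction, in the spirit of Kyng and Zhang~\cite{KZ}, shows what that would entail.

\begin{theorem}\label{thm:hard}
Let $A\in\R^{n\times n}$ have at most $d$ nonzero entries in each row and column, and let $\|b\|\le1$. In time $O(dn)$ one can build a QDSFM instance with $N=3n$, $W=I$, $\kappa=\max\{1,16d^2\|A\|^2\}$, and $2n$ symmetric components of size at most $2d$, with the following property. Every $\epsilon$-minimizer yields, in time $O(n)$, a vector $z$ with $\|z-(I+3A^TA)^{-1}b\|^2\le\epsilon$.
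\end{theorem}

Suppose that $d=O(1)$ and that the singular values of $A$ lie in $[1,K]$. The map $z\mapsto(I+3A^TA)^{-1}(z+3A^Tb)$ shrinks the distance to $A^{-1}b$ by a factor of at least $4$. Replacing $\sqrt\kappa$ by $\kappa^{1/2-c}$ in Theorem~\ref{thm:main}(a) would therefore solve every such system $Az=b$ in time $n^{1+o(1)}K^{1-2c}$, up to logarithmic factors. The conjugate gradient bound is $nK$, and we know of no algorithm that improves it in this way. This is a conditional barrier, not an unconditional lower bound.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

The proofs follow. Besides textbook facts, they use three published algorithms.
\begin{itemize}
\item \emph{Minimum-cost flow}~\cite{Brand}. On a digraph with $m$ arcs, with integral demands, capacities and costs of absolute value at most $M\ge2$, an exact minimum-cost flow can be found deterministically in time $m^{1+o(1)}\log^2M$.
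\item \emph{Submodular minimization}~\cite{IFF}. A submodular function of $k$ variables can be minimized with $k^{O(1)}$ arithmetic operations and value queries.
\item \emph{Accelerated coordinate descent}~\cite{EN,ENV}. Let $\Gamma$ be a sum of $R$ submodular functions on $[N]$ with absolute values at most $M\ge2$, and let $s^*$ be the minimum-norm point of $B(\Gamma)$. With $O(RN\log(RNM/\varepsilon))$ Euclidean projections onto the base polytopes of the summands, one obtains $s\in B(\Gamma)$ with $\mathbb E\|s\|^2\le\|s^*\|^2+\varepsilon$.
\end{itemize}

\section{Proofs for Linear Convergence of the Multiplier Algorithm}
\subsection{Proof of Lemma~\ref{lem:kappa}}
Put $d=x-x'$, so that $|f_r(x)-f_r(x')|\le\max_{y\in B_r}|\ip yd|$. The first claim follows from $|\ip yd|\le\|y\|_1\|d\|_\infty$ and $\|d\|_\infty^2\le\|d\|_W^2/\min_iW_{ii}$.

For the second, let $M_r=\max_SF_r(S)$ and $y\in B_r$. Then $y$ vanishes outside $S_r$, and
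\[
-M_r\le F_r([N])-F_r([N]\setminus\{i\})\le y_i\le F_r(\{i\})\le M_r .
\]
The positive entries of $y$ sum to at most $M_r$ and $y([N])\ge0$, so $\|y\|_1\le2M_r$. By Cauchy--Schwarz, $\ip yd^2\le\|y\|_1\sum_i|y_i|d_i^2\le2M_r^2\sum_{i\in S_r}d_i^2$. The sum over $r$ is $2\|d\|_D^2=(2/\beta)\|d\|_W^2$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}
The upper bound is the definition of $h$. Let $\bar x$ minimize $L(\cdot,\psi)$. Then $-\nabla\omega(\bar x)$ is a subgradient at $\bar x$ of the convex function $2\ip\psi{f(\cdot)}$. Hence~\eqref{bregman} gives, for every $x$,
\[
L(x,\psi)-h(\psi)\ge\omega(x)-\omega(\bar x)-\ip{\nabla\omega(\bar x)}{x-\bar x}\ge\|f(x)-f(\bar x)\|^2/\kappa .
\]
Add this inequality at $x$ and at $z$, and put $d=f(x)-f(z)$. We obtain $L(x,\psi)-h(\psi)+\delta\ge\|d\|^2/(2\kappa)$, and so $L(x,\psi)-L(z,\psi)\ge\|d\|^2/(2\kappa)-2\delta$. Therefore
\[
L(x,\phi)-L(z,\phi)\ge\frac{\|d\|^2}{2\kappa}+2\ip{\phi-\psi}d-2\delta\ge-2\kappa\|\phi-\psi\|^2-2\delta .
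\]
Minimizing over $x$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:outer}}
Define functions of $\phi\ge0$ by $M_0=L(0,\cdot)$ and $M_{t+1}=(1-\theta)M_t+\theta L(z^{(t)},\cdot)$. Then $M_t(\phi)=c_t+2\ip\phi{u^{(t)}}-\|\phi\|^2$ for some $c_t\ge0$. Its maximizer is $v_t=u_+^{(t)}$, its maximum is $M_t^*=c_t+\|v_t\|^2$, and
\[
M_t(\phi)\le M_t^*-\|\phi-v_t\|^2\qquad(\phi\ge0).
\]
Convexity of $L(\cdot,\phi)$ gives $L(x^{(t)},\phi)\le M_t(\phi)$, so $\Phi_\omega(x^{(t)})\le M_t^*$.

Evaluating $M_{t+1}$ at its maximizer yields
\[
M_{t+1}^*\le(1-\theta)M_t^*+\theta L(z^{(t)},v_{t+1})-(1-\theta)\|v_{t+1}-v_t\|^2 .
\]
Next, $\phi^{(t+1)}-\psi^{(t)}=\theta(v_{t+1}-v_t)$ and $2\kappa\theta^2=\frac12$. Lemma~\ref{lem:smooth} and the concavity of $L(z^{(t)},\cdot)$ give
\[
h(\phi^{(t+1)})\ge(1-\theta)h(\phi^{(t)})+\theta L(z^{(t)},v_{t+1})-\tfrac12\|v_{t+1}-v_t\|^2-2\delta .
\]
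Since $\theta\le\frac12$, the gap $e_t=M_t^*-h(\phi^{(t)})$ satisfies $e_{t+1}\le(1-\theta)e_t+2\delta$. Also $M_0^*=\|a\|_W^2$ and $h(0)\ge0$. Thus $e_t\le(1-\theta)^t\|a\|_W^2+2\delta/\theta$, which proves the first claim.

Finally, $h(\phi^{(t)})\le\Phi_\omega(0)=\|a\|_W^2$, so $\|v_t\|^2\le M_t^*\le2\|a\|_W^2+4\delta\sqrt\kappa$. Each $\psi^{(t)}$ is a convex combination of $v_0,\dots,v_t$, and the second claim follows. \qed

\section{Analysis of the Flow-Based Solver}
\subsection{Preliminary Lemmas}
A \emph{flow} $\xi$ in a network is nonnegative, respects the capacities and is conserved at the auxiliary nodes. Let $\partial\xi\in\R^V$ be its net outflow. Then $\partial\xi(V)=0$ and $\partial\xi(S)\le K(S)$. In particular, every flow in a model of $G$ at $y$ satisfies $y+\partial\xi\in B(G)$. The converse direction is an approximate form of Gale's theorem.

\begin{lemma}\label{lem:route}
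Let $\eta\ge0$. If $d(V)=0$ and $d(S)\le K(S)+\eta$ for all $S$, then some flow has $\|\partial\xi-d\|_1\le2\eta$.
\end{lemma}
\begin{proof}
Join a source to each $i$ with capacity $(d_i)_+$, and each $i$ to a sink with capacity $(-d_i)_+$. A cut whose source side meets $V$ in $S$ has capacity at least $d_+(V)-d(S)+K(S)\ge d_+(V)-\eta$. A maximum flow therefore leaves at most $\eta$ capacity unused at the source, and the same at the sink.
\end{proof}

\begin{lemma}\label{lem:circ}
Consider a digraph with $m$ arcs, capacities at most $M\ge2$, and cost $Q(\xi)=\sum_e(d_e\xi_e+q_e\xi_e^2)$, where $|d_e|\le M$ and $0\le q_e\le M$. Let $Q^*\le0$ be the least cost of a feasible circulation. A feasible circulation with $Q(\xi)\le Q^*/2+\eta$ can be found in time $m^{1+o(1)}\log^{O(1)}(M/\eta)$.
\end{lemma}
\begin{proof}
Let $\tau=\eta/(4m^2M^2)$, and round the capacities down to multiples of $\tau$. Split each arc into parallel arcs for the segments $[0,\tau],[\tau,2\tau],[2\tau,4\tau],\dots$, truncated at its capacity. A segment with right endpoint $s$ gets unit cost $d_e+2q_es$, rounded up to a multiple of $\tau$. These costs define a convex piecewise-linear function $\bar Q$. Since $t\le s\le2t+\tau$ at each point $t$ of the segment, integration gives
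\[
Q(\xi)\le\bar Q(\xi)\le\sum_e(d_e\xi_e+2q_e\xi_e^2)+3mM^2\tau .
\]
After capacities and unit costs are divided by $\tau$, minimizing $\bar Q$ is one integral minimum-cost flow problem. It has $O(m\log(M/\tau))$ arcs and data of size $O(M^2/\tau)$.

To bound its value, decompose a minimizer $\xi^*$ of $Q$ into at most $m$ cycles. Halve each cycle's amount and round it down to a multiple of $\tau$. The resulting circulation $\xi'$ respects the rounded capacities and satisfies $\xi_e^*/2-m\tau\le\xi'_e\le\xi_e^*/2$. Hence $\bar Q(\xi')\le Q^*/2+m^2M\tau+3mM^2\tau\le Q^*/2+\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:model}}
\textbf{General pieces.} The function $F=G-y$ is nonnegative and submodular, and vanishes at $\emptyset$ and $V$. Thus $F(S\cup S')$ and $F(S\cap S')$ are both at most $F(S)+F(S')$. By submodular minimization, find a set $T_{uv}$ attaining $c_{uv}=\min\{F(S):u\in S,v\notin S\}$ for each $u\ne v$. Since $S=\bigcup_{u\in S}\bigcap_{v\notin S}T_{uv}$,
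\[
F(S)\le\sum_{u\in S,\,v\notin S}c_{uv}\le k^2F(S).
\]
Give the arc $(u,v)$ capacity $c_{uv}/k^2$. This proves (i).

\textbf{Chains of modular functions.} Put $\tau=\eta/(2n+2U)$. We first treat a function
\begin{equation}\label{chain}
G'(S)=\min_{j\in[p]}\{\lambda_j+q_j(S)\},\qquad q_1\le q_2\le\dots\le q_p\ \text{ in }\R^V,
\end{equation}
whose minimum is attained by $j=1$ at $S=V$ and by $j=p$ at $S=\emptyset$. Assume that $G'-y$ is nonnegative and vanishes at $\emptyset$ and $V$, and that $|q_{ji}|\le U^2$. With $\sigma_j=\lambda_j-\sum_{i\in V}(y_i-q_{ji})_+$, we have
\begin{equation}\label{split}
\lambda_j+q_j(S)-y(S)=\sigma_j+\sum_{i\in S}(q_{ji}-y_i)_++\sum_{i\notin S}(y_i-q_{ji})_+ .
\end{equation}
Taking $S=\{i:y_i>q_{ji}\}$ shows that $\sigma_j\ge0$. So every term on the right is nonnegative, and the terms can be rounded separately. Taking $(j,S)=(1,V)$ and $(p,\emptyset)$ shows that $\sigma_1=\sigma_p=0$ and $q_1\le y\le q_p$.

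Round $(q_{ji}-y_i)_+$ and $(y_i-q_{ji})_+$ down to the set $\{0,\tau,2\tau,4\tau,\dots\}$, and call the results $A_{ji}$ and $C_{ji}$. Then $A_{ji}$ is nondecreasing in $j$ with $A_{1i}=0$, and $C_{ji}$ is nonincreasing in $j$ with $C_{pi}=0$. Create auxiliary nodes $o_1,\dots,o_{p-1}$ and the following arcs, omitting those of capacity zero:
\[
\begin{array}{lll}
i\to o_l&\text{with capacity }A_{l+1,i}-A_{li}&(i\in V,\ 1\le l\le p-1),\\
o_l\to i&\text{with capacity }C_{li}-C_{l+1,i}&(i\in V,\ 1\le l\le p-1),\\
o_l\to o_{l-1}&\text{with capacity }\sigma_l&(2\le l\le p-1),\\
o_{l-1}\to o_l&\text{with capacity }\infty&(2\le l\le p-1).
\end{array}
\]
A set $S\cup Y$ of finite outgoing capacity has $Y=\{o_l:l\ge j\}$ for some $j\in[p]$. The capacities then telescope, and
\[
K(S)=\min_{j\in[p]}\Big\{\sigma_j+\sum_{i\in S}A_{ji}+\sum_{i\notin S}C_{ji}\Big\}.
\]
Replacing $\infty$ by the sum of the finite capacities does not change $K$. Comparison with~\eqref{split} gives
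\begin{equation}\label{chainbound}
K\le G'-y\le2K+n\tau .
\end{equation}
For fixed $i$, the monotone sequences $A_{ji}$ and $C_{ji}$ take $O(\log(U/\tau))$ values. The network therefore has $O(p+n\log(U/\tau))$ arcs, and the arcs at $i$ are found by binary searches in $j$.

\textbf{Hyperedge pieces.} These have the form~\eqref{chain} with $(q_1,q_2,q_3)=(-c\mathbf 1_T,0,c\mathbf 1_H)$ and $(\lambda_1,\lambda_2,\lambda_3)=(c|T|,c,0)$. So~\eqref{chainbound} proves the claim for them.

\textbf{Concave pieces.} Number $V$ so that $y_1/w_1\ge\dots\ge y_n/w_n$, and put $t_j=w([j])$. Let $\ell$ be the piecewise-linear function through the points $(t_j,y([j]))$, $0\le j\le n$. The greedy solution of the fractional knapsack problem gives $y(S)\le\ell(w(S))$ for all $S$. Since $y\in B(G)$, we have $\ell(t_j)\le g(t_j)$. Thus $\varphi=g-\ell$ is concave and nonnegative on each interval $[t_{j-1},t_j]$.

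Take as a grid all points of $[0,t_n]$ of the form $t_j$ or $t_j\pm2^i\tau$ with integer $i\ge0$. It has $O(n\log(nU/\tau))$ points. Let $\bar g$ be the piecewise-linear interpolant of $g$ on this grid. Then $\bar g-\ell$ interpolates $\varphi$, so $\ell\le\bar g\le g$. We claim that
\begin{equation}\label{interp}
g-\ell\le2(\bar g-\ell)+2U\tau .
\end{equation}
If $t$ is within $\tau$ of some $t_j$, then $g(t)-\bar g(t)\le2U\tau$, because both functions are $U$-Lipschitz and agree at $t_j$. Otherwise let $t\in(t_{j-1},t_j)$, and let $t'\le t\le t''$ be its neighbors in the grid. They satisfy $t'-t_{j-1}\ge(t-t_{j-1})/2$ and $t_j-t''\ge(t_j-t)/2$. Concavity and nonnegativity give $\varphi(t'),\varphi(t'')\ge\varphi(t)/2$. This proves~\eqref{interp}.

List the segments of the concave function $\bar g$ from right to left as $\lambda_j+z_jt$, so that $-U\le z_1\le\dots\le z_p\le U$. Then $G'(S)=\bar g(w(S))$ has the form~\eqref{chain} with $q_j=z_jw$, and it satisfies the assumptions made there. By~\eqref{chainbound} and~\eqref{interp},
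\[
K\le G'-y\le G-y\le4K+2n\tau+2U\tau=4K+\eta .
\]
Each $\sigma_j$ is obtained from prefix sums of $y$ and $w$ after locating $z_j$ among the sorted ratios $y_i/w_i$. Sorting and binary searches dominate the running time. \qed

\subsection{Proof of Theorem~\ref{thm:flow}}
\textbf{The dual.} Substitute $b_e(t)_+^2=\max_{\pi_e\ge0}(\pi_et-\pi_e^2/(4b_e))$ and $\widehat G_p(x)=\max_{y_p\in B(G_p)}\ip{y_p}x$, and minimize over $x$. As in~\cite[Lemma~4.1]{LHM}, this gives the dual problem
\[
\min_{y_p\in B(G_p),\ \pi\ge0}\ J:=\|z\|_{W^{-1}}^2+\sum_{e\in E}\frac{\pi_e^2}{b_e},\qquad z=\sum_py_p+\partial\pi-2Wa .
\]
Mark an optimal solution by $^\circ$. The primal minimizer is $x^\circ=-\frac12W^{-1}z^\circ$. For any feasible point, put $x=-\frac12W^{-1}z$. First-order optimality gives
\begin{equation}\label{growth}
J-J^\circ\ge\|z-z^\circ\|_{W^{-1}}^2=4\|x-x^\circ\|_W^2 .
\end{equation}
Start from greedy vertices and $\pi=0$, with value $J_0\le(mU)^{O(1)}$. We never accept a step that increases $J$. Hence $M=1+\sqrt{UJ_0}$ bounds all $|z_i|$ and $\pi_e$, at every iterate and at the optimum. Put $\alpha=\max\{k^2,4\}$, and let $\eta\le1/(2m)$.

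\textbf{One step.} Form a digraph from three parts.
\begin{itemize}
\item For each piece, take an $(\alpha,\eta)$-model of $G_p$ at $y_p$, with its own auxiliary nodes and with zero costs.
\item For each $e=(u,v)\in E$, take an arc $u\to v$ of capacity $M$ and an arc $v\to u$ of capacity $\pi_e$. Their costs at flow $\xi$ are $((\pi_e\pm\xi)^2-\pi_e^2)/b_e$, respectively.
\item Add a root $o$, with arcs $o\to i$ and $i\to o$ of capacity $3M$ for each $i\in[N]$. Their costs are $((z_i\pm\xi)^2-z_i^2)/W_{ii}$, respectively.
\end{itemize}
A feasible circulation $\xi$ restricts to a flow $\xi_p$ in each model. Add $\partial\xi_p$ to $y_p$, and add to $\pi_e$ the net flow on its two arcs. The new point is dual feasible, and by conservation $z_i$ changes by the net flow from $o$ to $i$. The change in $J$ is at most the cost $Q(\xi)$. Equality holds if, in each opposite pair of arcs from the last two parts, at most one arc carries flow.

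To bound $Q^*$, apply Lemma~\ref{lem:route} in each model with $d=(y_p^\circ-y_p)/\alpha$. This is allowed because $d(S)\le(G_p(S)-y_p(S))/\alpha\le K(S)+\eta$. Change $\pi$ by $(\pi^\circ-\pi)/\alpha$, and balance the nodes through the root, using one arc of each opposite pair. Compare the result with the point a fraction $1/\alpha$ of the way to the optimum. The two have the same $\pi$, and their vectors $z$ differ by at most $2m\eta\le1$ in $\ell_1$ norm. So the root capacities suffice, and convexity of $J$ gives
\[
Q^*\le-(J-J^\circ)/\alpha+6mUM\eta .
\]
Lemma~\ref{lem:circ} therefore produces a point of value $J'$ with
\[
J'-J^\circ\le\Big(1-\frac1{2\alpha}\Big)(J-J^\circ)+4mUM\eta .
\]
If $J'>J$, we keep the old point, which then satisfies the same bound.

\textbf{Total cost.} After $O(\alpha\log(M/\eta))$ steps we have $J-J^\circ\le9\alpha mUM\eta$. Both $x$ and $x^\circ$ lie in $[-UM,UM]^N$, where the primal objective is $(mU)^{O(1)}$-Lipschitz. By~\eqref{growth}, a choice $\eta=\delta^2/(mU)^{O(1)}$ makes $x$ a $\delta$-minimizer. Each digraph has $O(km\log(mU/\eta))$ arcs and data of size $(mU/\eta)^{O(1)}$. Lemmas~\ref{lem:model} and~\ref{lem:circ} give the stated time. \qed

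\subsection{Proof of Corollary~\ref{cor:dsfm}}
We use a standard rounding argument.

\begin{lemma}\label{lem:round}
Let $\Gamma$ be submodular on $[N]$ with $\Gamma(\emptyset)=0$, and let $s^*$ be the minimum-norm point of $B(\Gamma)$. Given $s$ with $\|s-s^*\|_\infty\le\nu$, one can find a $3N^2\nu$-minimizer of $\Gamma$ in time $O(N\log N)$.
\end{lemma}
\begin{proof}
Some $t\in\{0,3\nu,\dots,3N\nu\}$ is farther than $\nu$ from every $s_i$. Then $A=\{i:s_i<t\}$ equals $\{i:s_i^*<t\}$. Sublevel sets of $s^*$ are tight~\cite{Fuj}, so
\[
\Gamma(A)=s^*(A)\le\sum_i\min\{s_i^*,0\}+Nt\le\min\Gamma+3N^2\nu.\qedhere
\]
\end{proof}

Let $\Gamma$ be the given sum. The minimizer of $\|x\|^2+\widehat\Gamma(x)$ is $-s^*/2$. Theorem~\ref{thm:flow} with $\delta=\nu^2/4$ thus determines $s^*$ to within $\nu$. With $\nu=1/(4N^2)$, Lemma~\ref{lem:round} returns a set whose value is less than $\min\Gamma+1$. By integrality it is a minimizer. \qed

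\section{Analysis of the Projection-Based Solver}
We prove Theorem~\ref{thm:proj}. Let $\Psi$ be the objective. Its minimizer is $a-W^{-1}\sum_r\psi_ry_r$ for some $y_r\in B_r$, so it lies in a cube of moderate side $\Delta_0$ centered at the origin. Starting from that cube, we maintain a cube $l+[0,\Delta]^N$ in which all differences $l_i-l_j$ are multiples of $\Delta$.

\textbf{Faces.} Let $B_r^l$ be the face of $B_r$ that maximizes $\ip l\cdot$, and let $f_r^l$ be its support function. Let $\Lambda>0$ and $\max_iz_i-\min_iz_i\le\Lambda\Delta$. Sorting by $l$ and breaking ties by $z$ also sorts $\Lambda l+z$. The greedy vertex of this order therefore maximizes both $l$ and $\Lambda l+z$, and
\begin{equation}\label{face}
f_r(\Lambda l+z)=\Lambda f_r(l)+f_r^l(z).
\end{equation}
This vertex depends on $z$ only through the order of its coordinates. So the convex function $f_r^l$ is the Lov\'asz extension of a submodular function $F_r^l$, whose base polytope is $B_r^l$.

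A projection onto $B_r^l$ costs one projection onto $B_r$. Indeed, let $y$ be the projection of $b$ onto $B_r^l$ and let $z=b-y$, so that $\ip yz=f_r^l(z)$. Choose $\Lambda$ with $\Lambda\Delta\ge2\|b\|_\infty+2PU$. By~\eqref{face}, $y$ maximizes $\ip{b+\Lambda l-y}\cdot$ over $B_r$. Thus $y$ is the projection of $b+\Lambda l$ onto $B_r$.

\textbf{Halving the cube.} For $z\in[0,\Delta]^N$, equation~\eqref{face} with $\Lambda=1$ gives
\[
\Psi(l+z)=\Psi(l)+\int_0^\Delta\Gamma_t(\{i:z_i>t\})\,dt,\qquad
\Gamma_t(S)=2\sum_r\psi_rF_r^l(S)+2\sum_{i\in S}W_{ii}(l_i+t-a_i).
\]
Let $A$ be a $\zeta$-minimizer of $\Gamma=\Gamma_{\Delta/2}$. By submodularity, $\Gamma(S\cup A)$ and $\Gamma(S\cap A)$ are both at most $\Gamma(S)+\zeta$. Since $\Gamma_t(S)=\Gamma(S)+(2t-\Delta)\sum_{i\in S}W_{ii}$,
\[
\Gamma_t(S\cup A)\le\Gamma_t(S)+\zeta\quad(t<\Delta/2),\qquad\Gamma_t(S\cap A)\le\Gamma_t(S)+\zeta\quad(t\ge\Delta/2).
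\]
Replace $z_i$ by $\max\{z_i,\Delta/2\}$ on $A$, and by $\min\{z_i,\Delta/2\}$ off $A$. This changes the level sets in exactly these two ways, so it raises $\Psi$ by at most $\Delta\zeta$. We may therefore pass to the cube $l+\frac\Delta2\mathbf 1_A+[0,\frac\Delta2]^N$, which again has the required form. The total loss over all rounds is at most $2\Delta_0\zeta$, and we take $\zeta=\delta/(4\Delta_0)$. The Lipschitz constant of $\Psi$ on the initial cube is moderate. After $\tO(1)$ rounds, every point of the current cube is a $\delta$-minimizer.

\textbf{Finding $A$.} The function $\Gamma$ has $R+1$ summands, whose base polytopes are the scaled faces $2\psi_rB_r^l$ and a single point. Run accelerated coordinate descent on it with accuracy $\varepsilon$. Since $\|s-s^*\|^2\le\|s\|^2-\|s^*\|^2$, Markov's inequality gives $\|s-s^*\|_\infty\le\nu:=\zeta/(3N^2)$ except with probability $\varepsilon/\nu^2$. Lemma~\ref{lem:round} then yields $A$. A moderate value of $1/\varepsilon$ makes the total failure probability at most $\sigma$, and each round uses $\tO(RN)$ projections. \qed

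\section{Proof of Theorem~\ref{thm:main}}
Run Algorithm~1 with $E=\emptyset$ and $\delta=\epsilon/(8\sqrt\kappa)$. By Theorem~\ref{thm:outer}, $\tO(\sqrt\kappa)$ iterations give an $\epsilon$-minimizer, and all multipliers are moderate. Scaling a piece by $2\psi_r>0$ preserves its kind, and pieces with $\psi_r=0$ are dropped. Evaluating $f$ takes $\tO(kP)$ time by the greedy formula. Theorem~\ref{thm:flow} now gives (a). Theorem~\ref{thm:proj} and a union bound over the iterations give (b).

For the last assertion, remove from $f$ each component $f_r(x)=c\max_{i\in H,j\in T}(x_i-x_j)_+$. Introduce two variables $p_r,q_r$, and add to $\omega$ the expression
\[
\nu(p_r^2+q_r^2)+(c^2+\nu)(p_r-q_r)_+^2+\frac1\nu\sum_{i\in H}(x_i-p_r)_+^2+\frac1\nu\sum_{j\in T}(q_r-x_j)_+^2 .
\]
By Cauchy--Schwarz along $x_i,p_r,q_r,x_j$, this is at least $f_r(x)^2/(1+2\nu c^2)$. At $p_r=\max_{i\in H}x_i$ and $q_r=\min_{j\in T}x_j$, it is at most $f_r(x)^2+6\nu\|x\|_\infty^2$. Hence
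\[
\Phi(x)\le(1+2\nu U^2)\,\Phi_\omega(x,p,q),\qquad\min\Phi_\omega\le\Phi(x^*)+6\nu R\|x^*\|_\infty^2 .
\]
Both $\Phi(x^*)$ and $\|x^*\|_\infty$ are moderate, because $\|x^*-a\|_W^2\le\Phi(x^*)\le\|a\|_W^2$. So, for a moderate $1/\nu$, an $\epsilon/2$-minimizer of $\Phi_\omega$ gives an $\epsilon$-minimizer of $\Phi$. The new $\omega$ has the form~\eqref{omega}, with $O(P)$ variables and arcs. The added terms are convex, so~\eqref{bregman} holds with the $\kappa$ of the remaining components. Apply Theorems~\ref{thm:outer} and~\ref{thm:flow} as before. \qed

\section{Proofs for Ill-Conditioned Problems}
\subsection{Proof of Lemma~\ref{lem:lip}}
We have $\widehat F(x)=\int_{\R}F(\{i:x_i>t\})\,dt$. The integrand is nonnegative, and it is at least $c_{uv}$ for $x_v\le t<x_u$. This proves the first inequality.

For the second, cut the segment from $x$ to $x'$ into finitely many parts, on each of which a single order sorts the coordinates. Every $\chi_{uv}$ is monotone along the segment, so the $\ell_1$ distances of the parts add up to $\|\chi(x)-\chi(x')\|_1$. We may therefore assume that $V=[n]$ and that both $x$ and $x'$ are nonincreasing. Let $y$ be the greedy vertex of this order. We claim that
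\begin{equation}\label{forward}
y(A)\le\sum_{u\in A,\ v\notin A,\ u<v}c_{uv}\qquad\text{for all }A\subseteq V.
\end{equation}

Let $T_{uv}$ attain $c_{uv}$. For $u\in A$, let $T_u$ be the intersection of the sets $T_{uv}$ over all $v\notin A$ with $v>u$, where an empty intersection is $V$. Then $u\in T_u\subseteq A\cup[u]$. Submodularity and nonnegativity give $F(T_u)\le\sum_{v\notin A,\,v>u}c_{uv}$. Consider the chain
\[
Z_j=[j]\cup\bigcup_{u\in A,\ u\le j}T_u,\qquad Z_0=\emptyset,\quad Z_n=V .
\]
If $j\in A$, then $Z_j=Z_{j-1}\cup T_j$, so $F(Z_j)-F(Z_{j-1})\le F(T_j)$. If $j\notin A$, then $j\notin Z_{j-1}$, $Z_j=Z_{j-1}\cup\{j\}$ and $Z_{j-1}\supseteq[j-1]$, so $F(Z_j)-F(Z_{j-1})\le y_j$. Summing over $j$ gives $0\le\sum_{u\in A}F(T_u)+y(V\setminus A)$. Since $y(V)=0$, this proves~\eqref{forward}.

By~\eqref{forward} and Lemma~\ref{lem:route} with $\eta=0$, we can write $y=\partial\xi$, where $0\le\xi_{uv}\le c_{uv}$ and $\xi$ uses only arcs with $u<v$. On those arcs, $x_u-x_v$ and $x'_u-x'_v$ are nonnegative. Hence
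\[
\widehat F(x)-\widehat F(x')=\ip y{x-x'}=\sum_{u<v}\xi_{uv}\big[(x_u-x_v)_+-(x'_u-x'_v)_+\big],
\]
which is at most $\|\chi(x)-\chi(x')\|_1$ in absolute value. \qed

\subsection{Proof of Theorem~\ref{thm:rel}}
Let $\chi^r$ be the map that Lemma~\ref{lem:lip} assigns to $F_r$ on $S_r$. It has at most $k^2$ coordinates. Set
\[
\omega(x)=\|x-a\|_W^2+\frac\gamma{k^2}\sum_r\|\chi^r(x)\|^2+\nu\sum_r\sum_{\substack{u,v\in S_r\\ u\ne v}}(x_u-x_v)_+^2 .
\]
This has the form~\eqref{omega}, with at most $kP$ arcs, each of weight at least $\nu$. For real $s,t$,
\[
(s)_+^2-(t)_+^2-2(t)_+(s-t)\ge\big((s)_+-(t)_+\big)^2 .
\]
The bracket in~\eqref{bregman} is therefore at least
\[
\frac\gamma{k^2}\sum_r\|\chi^r(x)-\chi^r(x')\|^2\ge\frac\gamma{k^4}\sum_r\|\chi^r(x)-\chi^r(x')\|_1^2\ge\frac\gamma{k^4}\|f(x)-f(x')\|^2 ,
\]
where the last step uses Lemma~\ref{lem:lip}. So~\eqref{bregman} holds with $\kappa=k^4/\gamma$. We have $\Phi\le\Phi_\omega$, and the first inequality of Lemma~\ref{lem:lip} gives
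\[
\Phi_\omega(x^*)\le\Phi(x^*)+\gamma\|f(x^*)\|^2+4\nu kP\|x^*\|_\infty^2 .
\]
A moderate $1/\nu$ makes the last term at most $\epsilon/2$. Theorems~\ref{thm:outer} and~\ref{thm:flow} compute an $\epsilon/2$-minimizer of $\Phi_\omega$ in the stated time. \qed

\section{Proof of Theorem~\ref{thm:hard}}
Write $A=A_+-A_-$ for the decomposition into entrywise positive and negative parts, and put $|A|=A_++A_-$. Use variables $x^1,x^2,x^3\in\R^n$. The $2n$ components are the coordinates of
\[
f^+=A_+|x^2-x^3|+A_-|x^1-x^2|,\qquad f^-=A_+|x^1-x^2|+A_-|x^2-x^3| ,
\]
with absolute values taken coordinatewise. Each is the Lov\'asz extension of the cut function of an undirected graph with at most $d$ edges. The spectral norm of $|A|$ is at most $d\max_{i,j}|A_{ij}|\le d\|A\|$. Hence each of $f^\pm$ is $2\sqrt2\,d\|A\|$-Lipschitz, which gives the stated $\kappa$.

Pass to the orthonormal coordinates
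\[
p=\frac{x^1-x^3}{\sqrt2},\qquad z=\frac{2x^2-x^1-x^3}{\sqrt6},\qquad c=\frac{x^1+x^2+x^3}{\sqrt3}.
\]
Then $x^2-x^3=(p+\sqrt3z)/\sqrt2$ and $x^1-x^2=(p-\sqrt3z)/\sqrt2$. On the open region where $p_j>\sqrt3|z_j|$ for all $j$, we have $f^\pm=(|A|p\pm\sqrt3Az)/\sqrt2$. Let $a$ have coordinates $(p,z,c)=(p_0,b,0)$, where $p_0=2(I+|A|^T|A|)\mathbf 1$. On this region,
\[
\Phi=\|p-p_0\|^2+\big\||A|p\big\|^2+\|z-b\|^2+3\|Az\|^2+\|c\|^2 .
\]
This quadratic is minimized at $p=2\cdot\mathbf 1$, $z=(I+3A^TA)^{-1}b$ and $c=0$. That point lies in the region, since $\|z\|_\infty\le\|b\|\le1$. It is thus a local minimizer of the convex function $\Phi$, and so it equals $x^*$. An $\epsilon$-minimizer is within squared distance $\epsilon$ of $x^*$, and its $z$-coordinates form the required vector. \qed

\end{document}
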